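# Best possible lower bounds from subspace data for parameter-dependent Hermitian eigenproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace method of Sirković and Kressner encloses the smallest eigenvalue of a Hermitian matrix $A(\mu)=\sum_{q=1}^Q\theta_q(\mu)A_q$ using sampled eigenpairs, projected matrices, residual Gram matrices and a bounding box. We study how far its lower bound can be raised without collecting more information. Minimal extensions in the sense of Krein give a bound that is never below the subspace bound or that of the Successive Constraint Method. If the box is omitted and the sampled vectors $\theta(\mu_i)$ lie in an open half-space, exchanging a maximum and a minimum in this bound gives exactly the best possible one. With or without the box, the best bound that is invariant under replicating the matrix is the value of a semidefinite program. The best possible bound itself is NP-hard to compute, already for $Q=3$ and one eigenvector per sample. Unless P = NP, no polynomial-time lower bound gives an enclosure whose width is within any finite factor of the optimal width. Finally, we construct families of large norm for which the new bound needs $Q$ eigenvectors, while the earlier bounds need exponentially many.

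**Keywords.** parameter-dependent eigenvalue problem, Hermitian matrix, Successive Constraint Method, Krein extension, semidefinite programming, NP-hardness

## 1 Introduction

Consider Hermitian matrices $A_1,\dots,A_Q\in\mathbb C^{N\times N}$, real functions $\theta_1,\dots,\theta_Q$ on a compact parameter set $D$, and the family
$$A(\mu)=\theta_1(\mu)A_1+\dots+\theta_Q(\mu)A_Q,\qquad \mu\in D. \tag{1}$$
We seek guaranteed lower bounds for $\lambda_{\min}(A(\mu))$ when $N$ is so large that eigenpairs can be computed at only a few parameter values. Such bounds supply the coercivity constants in the error estimates of reduced basis methods.

The Successive Constraint Method (SCM) [3] obtains a lower bound from sampled eigenvalues by linear programming. Sirković and Kressner showed that these eigenvalues permit nothing better [12, Theorem 2.3]. They therefore added eigenvectors, eigenvalue gaps and residuals, and obtained a bound that is often much tighter. Manucci, Mengi and Guglielmi [6] sharpened its gap estimate and proved convergence of a greedy procedure on the whole of $D$. They also observed numerically that the subspace bound can fall below the SCM bound. Other work addresses the certification of eigenspaces [7] and the enrichment of the subspace by derivatives [9, 13]. To our knowledge, the optimality question that [12] settles for SCM has not been answered for the richer information used by the subspace method.

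For a single matrix the answer is classical. Lehmann's bounds make optimal use of a projected matrix, its residual and a bound on the next eigenvalue; see [5] and [8, Chapter 10]. They are computed from a small eigenvalue problem. For a family, the spectral information is given at parameter values other than the one of interest, and we will see that this changes the complexity of the problem.

Our results are as follows. Let $\lambda_{\rm OPT}(\mu)$ be the infimum of the smallest eigenvalue over all families consistent with the information collected by the subspace method.

- A semidefinite program of size independent of $N$ gives a bound $\lambda_{\rm KLB}$ that dominates those of [3, 6, 12] (Theorem 3.2).
- Under a half-space condition, which excludes a two-sided bounding box, $\lambda_{\rm KLB}$ and $\lambda_{\rm OPT}$ are the max-min and min-max values of the same function (Theorem 3.4).
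- Without this condition, we determine the largest bound that is unchanged when $A$ is replaced by $A\oplus\dots\oplus A$. Under the condition it equals $\lambda_{\rm KLB}$ (Theorem 3.5).
- For $Q=3$, it is NP-hard to decide whether $\lambda_{\rm OPT}(\mu)$ is below the smallest Ritz value (Theorem 4.1).
- For $2\le s<Q$, there are families with norm $2^{O(s)}$ and a uniform eigenvalue gap for which $\lambda_{\rm KLB}$ reaches accuracy $1/(50s^2)$ with $Q$ eigenvectors. The bounds of [3, 6, 12] need at least $\frac13\big(\binom Qs-Q\big)$ eigenvectors, wherever the samples are placed (Theorem 5.1).

Several ingredients are known. Minimal semidefinite extensions are due to Krein [4]. Replacing the summands of an operator by smaller ones of finite rank is the idea behind the method of intermediate problems [15]. The passage to many copies follows the treatment of completely bounded norms [14] and of matricial relaxations [2]. The nonconvex problem that we embed into the eigenvalue data is of the max-min type known to be NP-hard in multicast beamforming [11].

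Section 2 recalls the existing bounds and defines $\lambda_{\rm OPT}$. Section 3 derives the new bound and the optimality results. Section 4 proves hardness, and Section 5 contains the example.

## 2 SCM and the subspace approach

For $a\in\mathbb R^Q$ and matrices $M_1,\dots,M_Q$ we write $M[a]=\sum_q a_qM_q$. Thus $A(\mu)=A[\theta]$ with $\theta=\theta(\mu)$. The symbol $\succeq$ denotes the semidefinite order.

### 2.1 Constraints and existing bounds

At each sample $\mu_k$, $k=1,\dots,J$, let the diagonal matrix $\Lambda_k$ contain the $\ell$ smallest eigenvalues of $A(\mu_k)$, with orthonormal eigenvectors in $V_k$. Let $\tau_k$ be the next eigenvalue and set $a_k=\theta(\mu_k)$. Then
$$A[a_k]V_k=V_k\Lambda_k,\qquad \Lambda_k\preceq\tau_kI,\qquad A[a_k]\succeq L_k:=V_k\Lambda_kV_k^*+\tau_k(I-V_kV_k^*). \tag{2}$$
We call (2) a *constraint*. The $2Q$ faces of the bounding box are constraints too, with $a_k=\pm e_q$, empty $V_k$, and $\tau_k=\lambda_{\min}(\pm A_q)$. Define
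$$\Delta(\mu)=\Big\{\alpha\ge0:\ \sum_k\alpha_ka_k=\theta(\mu)\Big\}.$$
We assume that this set is nonempty, which is automatic when the box is included. In dual form, the SCM bound is
$$\lambda_{\rm LB}(\mu)=\max_{\alpha\in\Delta(\mu)}\sum_k\alpha_k\lambda_{\min}(L_k). \tag{3}$$

Let $V\in\mathbb C^{N\times n}$ be an orthonormal basis of the span $\mathcal V$ of the sampled eigenvectors, and assume $n<N$. The smallest Ritz value $\lambda_{\rm SUB}(\mu)=\lambda_{\min}(V^*A(\mu)V)$ is an upper bound. Let $U$ contain orthonormal Ritz vectors for the $r\ge 1$ smallest Ritz values, and let $\rho=\|(I-UU^*)A(\mu)U\|_2$. The subspace lower bound of [12] can be written as
$$\lambda_{\rm SLB}(\mu)=\lambda_{\min}\begin{bmatrix}\lambda_{\rm SUB}(\mu)&\rho\\ \rho&\eta\end{bmatrix}, \tag{4}$$
where, for some $\alpha\in\Delta(\mu)$,
$$\eta=\sum_k\alpha_k\eta_k,\qquad \eta_k=\tau_k-\big\|(I-UU^*)V_k(\tau_kI-\Lambda_k)^{1/2}\big\|_2^2 . \tag{5}$$
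Here $\eta_k$ is the smallest Rayleigh quotient of $L_k$ orthogonal to $U$. In [12], $\alpha$ is a maximizer in (3). In [6], it is chosen to maximize $\eta$. Our comparisons cover every choice of $\alpha$ and $r$.

### 2.2 The best possible lower bound

The *data* from which these bounds are computed are
$$a_k,\quad \Lambda_k,\quad \tau_k,\quad Z_k=V^*V_k,\quad H_q=V^*A_qV,\quad V^*A_qA_{q'}V. \tag{6}$$
Consider a Hermitian family $\bar A_1,\dots,\bar A_Q$ of any order, together with a matrix $\bar V$ with $n$ orthonormal columns. We call it *consistent* if it reproduces the last two sets of matrices in (6) and satisfies (2) with $\bar VZ_k$ in place of $V_k$.

A function of the data and $\mu$ is a *valid bound* if it never exceeds $\lambda_{\min}(\bar A(\mu))$ for a consistent family. The largest valid bound is
$$\lambda_{\rm OPT}(\mu)=\inf\{\lambda_{\min}(\bar A(\mu)):\ \bar A\text{ is consistent}\}. \tag{7}$$
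This definition uses each $\tau_k$ only as a lower bound, as do (3) and (4). We indicate below which results persist if one also uses that $\tau_k$ is attained by an eigenvalue.

## 3 Lower bounds from minimal extensions

This section applies to any finite list of constraints (2), and to any proper subspace $\mathcal V$ containing the columns of all $V_k$.

### 3.1 Consistent families

The residuals $A_qV-VH_q$ have the Gram matrices $V^*A_qA_{q'}V-H_qH_{q'}$. Factor these as $R_q^*R_{q'}$ with $R_q\in\mathbb C^{m\times n}$, where
$$m>\operatorname{rank}[R_1,\dots,R_Q].$$
The choice $m=Qn+1$ always works. For Hermitian $X_1,\dots,X_Q\in\mathbb C^{m\times m}$, set
$$A^X_q=\begin{bmatrix}H_q&R_q^*\\R_q&X_q\end{bmatrix},\qquad \bar V=\begin{bmatrix}I_n\\0\end{bmatrix}.$$
We keep the symbols $L_k$ and $U$ for the corresponding matrices in $\mathbb C^{n+m}$. With $\dagger$ denoting the pseudoinverse, define
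$$F_k=(H[a_k]-\tau_kI)(I-Z_kZ_k^*),\qquad S_k=\tau_kI+R[a_k]F_k^\dagger R[a_k]^*,\qquad E_k=\begin{bmatrix}H[a_k]&R[a_k]^*\\R[a_k]&S_k\end{bmatrix}.$$
The following lemma shows that $E_k$ is the minimal extension of the known block column of $A[a_k]$ subject to (2).

**Lemma 3.1.**

(i) *The infimum in (7) is unchanged if it is restricted to consistent families of the form $A^X$. In particular, such families exist.*

(ii) *$A^X$ is consistent if and only if $X[a_k]\succeq S_k$ for all $k$.*

(iii) *For $w=(v,u)\in\mathbb C^n\oplus\mathbb C^m$,*
$$w^*E_kw=w^*L_kw+\big\|(F_k^\dagger)^{1/2}(F_kv+R[a_k]^*u)\big\|^2 . \tag{8}$$

*Proof.* (i) Let $\bar A$ be consistent. Compress it to the span of the columns of $\bar V,\bar A_1\bar V,\dots,\bar A_Q\bar V$ and an eigenvector for $\lambda_{\min}(\bar A(\mu))$. This preserves consistency and the smallest eigenvalue at $\mu$. The resulting order is at most $n+m$.

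Take a unit vector $x\perp\mathcal V$ in the original space and put $y_q=x^*A_qx$. Then $a_k^Ty\ge\tau_k$ for all $k$, so appending the scalar block $y_q$ to the $q$th matrix preserves consistency. Repeat this until the order is $n+m$. The residuals have the same Gram matrices as the $R_q$. A unitary change of basis therefore brings the family into the form $A^X$. The smallest eigenvalue at $\mu$ has not increased.

(ii), (iii) The data imply $H[a_k]Z_k=Z_k\Lambda_k$ and $R[a_k]Z_k=0$. Hence consistency amounts to
$$A^X[a_k]-L_k=\begin{bmatrix}F_k&R[a_k]^*\\R[a_k]&X[a_k]-\tau_kI\end{bmatrix}\succeq0 .$$
By (i) this holds for some $X$. Thus $F_k\succeq0$, and the range of $R[a_k]^*$ lies in that of $F_k$. Expanding the square now gives (8), and the generalized Schur complement criterion [1] gives (ii). ∎

### 3.2 A semidefinite lower bound

We define the *Krein lower bound* by
$$\lambda_{\rm KLB}(\mu)=\sup_{\alpha\in\Delta(\mu)}\lambda_{\min}(E(\alpha)),\qquad E(\alpha)=\sum_k\alpha_kE_k. \tag{9}$$

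**Theorem 3.2.** *For every choice of $r$ and $\alpha$ in (4) and (5),*
$$\max\{\lambda_{\rm LB}(\mu),\lambda_{\rm SLB}(\mu)\}\le\lambda_{\rm KLB}(\mu)\le\lambda_{\rm OPT}(\mu)\le\min\Big\{\lambda_{\min}(A(\mu)),\ \max_{\alpha\in\Delta(\mu)}\sum_k\alpha_k\tau_k\Big\}.$$

*Proof.* By (8), $E_k\succeq L_k$, which gives $\lambda_{\rm LB}\le\lambda_{\rm KLB}$.

Let $\alpha$ be the vector used in (5). The first block column of $E(\alpha)$ consists of $H[\theta]$ and $R[\theta]$. Hence $U$ has the same Ritz values and residual norm for $E(\alpha)$ as for $A(\mu)$. Moreover, $E(\alpha)$ is at least $\eta$ on the orthogonal complement of $U$. For $w=Uc+w_\perp$ with $U^*w_\perp=0$, we obtain
$$w^*E(\alpha)w\ge\lambda_{\rm SUB}\|c\|^2-2\rho\|c\|\|w_\perp\|+\eta\|w_\perp\|^2\ge\lambda_{\rm SLB}\|w\|^2 .$$

Every consistent $A^X$ satisfies $A^X(\mu)\succeq E(\alpha)$ for all $\alpha\in\Delta(\mu)$. By Lemma 3.1, $\lambda_{\rm KLB}\le\lambda_{\rm OPT}$.

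Finally, $A$ remains consistent after appending any scalar block $y$ with $a_k^Ty\ge\tau_k$ for all $k$. Minimizing $\theta^Ty$ and applying linear programming duality gives the last inequality. ∎

The last inequality shows that gap information is indispensable. If $\ell=1$ and each $\tau_k$ is replaced by $\lambda_{\min}(L_k)$, then $\lambda_{\rm OPT}=\lambda_{\rm LB}$, even though all sampled eigenvectors and residuals are known.

Problem (9) is a semidefinite program with matrices of order at most $(Q+1)n+1$. It need not be solved to optimality. By the proof, the weights already computed in [6] or [12] match or improve (4), at the cost of one eigenvalue problem of this order.

### 3.3 Optimality results

**Assumption 3.3** (Half-space condition). There is $c\in\mathbb R^Q$ with $a_k^Tc>0$ for every constraint in the list.

This holds if $\theta_1\equiv1$ and the box is omitted. It also holds if the sampled vectors $\theta(\mu_k)$ are nonnegative and nonzero and only the lower faces of the box are kept.

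**Theorem 3.4.** *Under Assumption 3.3,*
$$\lambda_{\rm OPT}(\mu)=\min_{\|w\|=1}\ \max_{\alpha\in\Delta(\mu)}w^*E(\alpha)w. \tag{10}$$
*If the smallest eigenvalue of $E(\alpha)$ is simple at a maximizer of (9), then $\lambda_{\rm KLB}(\mu)=\lambda_{\rm OPT}(\mu)$.*

*Proof.* The assumption makes $\Delta(\mu)$ compact. The inequality "$\ge$" follows from Lemma 3.1 and $A^X(\mu)\succeq E(\alpha)$.

For the converse, write a unit vector as $w=(v,\sigma u)$ with $\|u\|=1$ and $0\le\sigma\le1$. Linear programming duality provides $y\in\mathbb R^Q$ with
$$a_k^Ty\ge u^*S_ku\quad\text{for all }k,\qquad \theta^Ty=\max_{\alpha\in\Delta(\mu)}\sum_k\alpha_ku^*S_ku .$$
For $\epsilon,t>0$, set
$$X_q=(y_q+\epsilon c_q)uu^*+tc_q(I-uu^*).$$
Then $u^*(X[a_k]-S_k)u>0$. As $t\to\infty$, the smallest eigenvalue of $X[a_k]-S_k$ compressed to $u^\perp$ tends to infinity, while the other blocks stay fixed. Thus $A^X$ is consistent for large $t$. Also,
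$$w^*A^X(\mu)w=\max_{\alpha\in\Delta(\mu)}w^*E(\alpha)w+\epsilon\sigma^2\theta^Tc .$$
Letting $\epsilon\to0$ proves (10).

By the minimax theorem,
$$\lambda_{\rm KLB}(\mu)=\min_{W\succeq0,\ \operatorname{tr}W=1}\ \max_{\alpha\in\Delta(\mu)}\operatorname{tr}(WE(\alpha)). \tag{11}$$
A minimizer $W$ forms a saddle point with any maximizer $\alpha$ of (9). Its range therefore lies in the lowest eigenspace of $E(\alpha)$. If that space is one-dimensional, then $W=ww^*$, and (10) and (11) agree. ∎

We now drop Assumption 3.3. *Replicating* the data $d$ times means replacing $A_q$, $V$, $V_k$ and $\Lambda_k$ by their Kronecker products with $I_d$. This changes the multiplicities of the eigenvalues but not their values. The bounds (3) and (9) are invariant under replication, and so is (4) when $r$ is replaced by $dr$.

Let $\bar n=n+m$ and $\omega=\sum_{j=1}^{\bar n}e_j\otimes e_j$. Define $\lambda_{\rm REP}(\mu)$ as the value of the semidefinite program
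$$\inf\ \omega^*\begin{bmatrix}H[\theta]\otimes W&R[\theta]^*\otimes W\\R[\theta]\otimes W&Y[\theta]\end{bmatrix}\omega\quad\text{subject to}\quad W\succeq0,\quad \operatorname{tr}W=1,\quad Y[a_k]\succeq S_k\otimes W. \tag{12}$$
The variables are Hermitian matrices $W$ of order $\bar n$ and $Y_1,\dots,Y_Q$ of order $m\bar n$.

**Theorem 3.5.** *The largest valid bound that is invariant under replication is $\lambda_{\rm REP}$. Under Assumption 3.3, $\lambda_{\rm REP}=\lambda_{\rm KLB}$.*

*Proof.* Let $\lambda^{(d)}$ be the best possible bound for the data replicated $d$ times. Taking a direct sum with $A$ shows that $\lambda^{(d+1)}\le\lambda^{(d)}$. Lemma 3.1 applies to the replicated data with $R_q\otimes I_d$ and $S_k\otimes I_d$.

Every unit vector in $\mathbb C^{\bar n}\otimes\mathbb C^d$ has the form $w=(I\otimes T)\omega$, where $T\in\mathbb C^{d\times\bar n}$ and $\operatorname{tr}T^*T=1$. If $A^X$ is consistent with the replicated data, then
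$$W=T^*T,\qquad Y_q=(I\otimes T)^*X_q(I\otimes T)$$
is feasible in (12), with objective value $w^*A^X(\mu)w$. Hence $\lambda^{(d)}\ge\lambda_{\rm REP}$.

If $d=\bar n$ and $W$ is positive definite, this substitution can be inverted with $T=W^{1/2}$. Such points are dense in the feasible set. Indeed, one can take convex combinations with $(I/\bar n,\ X^0_q\otimes I/\bar n)$, where $A^{X^0}$ is consistent with the original data. Therefore $\lambda^{(d)}=\lambda_{\rm REP}$ for all $d\ge\bar n$.

It follows that $\lambda_{\rm REP}=\lim_d\lambda^{(d)}$ is valid and invariant. Any other valid invariant bound is at most $\lambda^{(d)}$ for every $d$.

Under Assumption 3.3, apply (10) to the replicated data with $d=\bar n$. We have $w^*(E(\alpha)\otimes I)w=\operatorname{tr}(WE(\alpha))$, where $W$ is the partial trace of $ww^*$. Every $W\succeq0$ of trace one arises in this way, so the value is (11). ∎

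Requiring the $\tau_k$ to be attained does not change $\lim_d\lambda^{(d)}$, because a direct sum with one more copy of $A$ enforces this.

## 4 Computational complexity

We now show that the remaining step, from $\lambda_{\rm REP}$ to $\lambda_{\rm OPT}$, is intractable. The input of the following problem consists of the data (6) and a parameter value.

**Theorem 4.1.** *Consider rational data of real symmetric families $A_1+\mu^{(1)}A_2+\mu^{(2)}A_3$, with $\ell=1$ and the full bounding box. For a given $\mu_*$ in the convex hull of the samples, it is NP-hard to distinguish between*
$$\text{(a)}\ \ \lambda_{\rm OPT}(\mu_*)=\lambda_{\rm SUB}(\mu_*)\qquad\text{and}\qquad\text{(b)}\ \ \lambda_{\rm OPT}(\mu_*)\le\lambda_{\rm SUB}(\mu_*)-\frac1{8J^5}.$$
*This remains true if the norms $\|A_q\|_2$ are bounded by a fixed polynomial in $J$ and the two smallest eigenvalues differ by at least $1$ at every sample. In case (b), one may also require a real symmetric witness of the same order as $A$ that attains all $\tau_k$.*

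We reduce from 2-in-4-SAT. An instance is a list of quadruples $(a,b,c,d)$ of indices in $\{1,\dots,M\}$, with $M\ge2$ and repetitions allowed. It defines the subspace
$$\mathcal Z=\{z\in\mathbb C^M:\ z_a+z_b+z_c+z_d=0\text{ for every listed quadruple}\}.$$
The instance is *satisfiable* if $\mathcal Z$ contains a vector in $\{\pm1\}^M$. Deciding this is NP-complete, as a case of Schaefer's dichotomy theorem [10].

**Lemma 4.2.** *Let $\xi=1/(8M^4)$. If the instance is not satisfiable, then every $z\in\mathcal Z$ satisfies $\min_j|z_j|^2\le(1-\xi)\|z\|^2/M$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 4.1.* Set
$$c=\frac1{4M},\qquad \delta=\frac{c\xi}4=\frac1{128M^5},\qquad \nu=-c+\delta,\qquad \kappa=\frac{600M^2}\delta .$$

*The samples.* Write $\mu=(2,2)+p$, with $p$ in the unit disc, and use $p$ as the argument. There are $J=2M+1$ samples on the unit circle:
$$p_0=(0,1),\qquad p_j=\frac{(1-x_j^2,\ 2x_j)}{1+x_j^2},\qquad p_{M+j}=-p_j,\qquad x_j=\frac j{8M},\quad 1\le j\le M.$$
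The evaluation point is $p_*=p_0/2$. For $1\le j\le2M$ we have $|p_j^Tp_0|\le1/4$. Define the affine functions
$$\phi_j(p)=\frac{1-p_j^Tp}{1-p_j^Tp_0},\qquad \Phi(p)=\operatorname{diag}(\phi_1(p),\dots,\phi_{2M}(p)).$$
Then $\phi_j(p_j)=0$, $\Phi(p_0)=I$ and $\Phi(p_*)\succeq I/2$. For $i,j\le M$ we have $1-p_i^Tp_j=2(x_i-x_j)^2/((1+x_i^2)(1+x_j^2))$, and points on opposite arcs have negative inner product. Hence
$$\frac1{64M^2}\le\phi_j(p_i)\le3,\qquad 1\le i,j\le 2M,\quad i\ne j. \tag{13}$$

*The data.* Let $\Pi$ be the orthogonal projector of $\mathbb C^{2M}$ onto $\{(z,z):z\in\mathcal Z\}$. It is rational and computable in polynomial time. Put $h_0(p)=\nu+4-8p_0^Tp$. For an affine Hermitian matrix function $X(p)$, let
$$A^X(p)=h_0(p)\oplus B^X(p),\qquad B^X(p)=\begin{bmatrix}-I+(\kappa+1-c)\Phi(p)&\kappa\Phi(p)\Pi\\ \kappa\Pi\Phi(p)&X(p)\end{bmatrix}.$$
The subspace $\mathcal V$ is spanned by the first coordinate vectors $e_0,\dots,e_{2M}$. At $p_0$, the vector $e_0$ is an eigenvector with eigenvalue $\nu-4$, and we set $\tau_0=-c$. At $p_i$ with $i\ge1$, the vector $e_i$ is an eigenvector with eigenvalue $-1$, and we set $\tau_i=0$. Note that $\lambda_{\rm SUB}(p_*)=h_0(p_*)=\nu$.

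Each $F_k$ is diagonal, with a zero in position $k$. All other entries of $F_0$ equal $\kappa$. For $i\ge1$, entry $0$ of $F_i$ is $h_0(p_i)>0$, and by (13) its entries outside positions $0$ and $i$ are at least $8/\delta$. Thus $\|S_k\|_2\le\sigma:=9\kappa^2$. By the Schur complement criterion, the sample constraints hold exactly when $X(p_k)\succeq S_k$. In particular they hold for $X\equiv tI$, where $t=\sigma+2\sigma^2/\delta$.

We obtain $A$ by appending five scalar blocks to this family. Two of them are $0$ and $1-c-p_0^Tp$. They satisfy all sample constraints and attain every sampled $\tau_k$. The other three have the coefficient vector $(-\Gamma,2\Gamma,2\Gamma)$ and its permutations. They are positive on the disc, since all entries of $\theta(\mu)$ lie in $[1,3]$.

We take $\Gamma=Ct$ with a sufficiently large absolute integer $C$. The bounding box is then exactly $[-\Gamma,2\Gamma]^3$. All data are rational and computable in polynomial time, and all norms are polynomially bounded. The residual rank is at most $M<2M$, so Lemma 3.1 applies with $m=2M$.

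*Unsatisfiable instances give (a).* Let $A^X$ be consistent, and let $w=(v,u)\in\mathbb C^{2M}\oplus\mathbb C^{2M}$ be a unit vector. Set
$$\epsilon=\|v+\Pi u\|,\qquad g(v)=\tfrac12\min_{j\le M}\big(|v_j|^2+|v_{M+j}|^2\big).$$
By (8), $w^*B^X(p_0)w\ge-c+\kappa\epsilon^2$ and $w^*B^X(p_j)w\ge-|v_j|^2$. Since $p_*=\frac12p_0+\frac14p_j+\frac14p_{M+j}$ for every $j\le M$,
$$w^*B^X(p_*)w\ge\tfrac12\big(-c+\kappa\epsilon^2-g(v)\big). \tag{14}$$

Lemma 4.2 gives $g(\Pi u)\le2(1-\xi)c\|\Pi u\|^2$. We also have $2\|\Pi u\|\le\|u\|+\|v\|+\epsilon\le\sqrt2+\epsilon$. The function $\sqrt g$ is even and has Lipschitz constant $1/\sqrt2$. Using $c\le1/8$, we get $\sqrt{g(v)}\le\sqrt{(1-\xi)c}+\epsilon$. Therefore
$$g(v)\le(1+\xi/2)(1-\xi)c+(1+2/\xi)\epsilon^2\le(1-\xi/2)c+\kappa\epsilon^2 .$$
By (14), $B^X(p_*)\succeq\nu I$. Hence $\lambda_{\rm OPT}(p_*)=\nu$.

*Satisfiable instances give (b).* Let $z\in\mathcal Z\cap\{\pm1\}^M$, and put $v=\sqrt c\,(z,z)$ and $w=(v,-v)$. Then $\|w\|=1$, $\Pi v=v$ and $|v_j|^2=c$. Extend $w$ by zero in coordinate $0$. Formula (8) gives $w^*E_0w=-c$ and, for $i\ge1$,
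$$w^*E_iw=-c+\sum_{j\ne i}\frac{\big(1-(1-c)\phi_j(p_i)\big)^2|v_j|^2}{(F_i)_{jj}}\le-c+4\cdot\frac12\cdot\frac\delta8=-c+\frac\delta4 .$$
Let $\hat u=\sqrt2\,v$ and
$$X(p)=y(p)\hat u\hat u^*+t(I-\hat u\hat u^*),$$
where the affine function $y$ is determined by $w^*B^X(p)w\equiv-c+\delta/2$. Then
$$\hat u^*(X(p_k)-S_k)\hat u=2w^*(A^X(p_k)-E_k)w\ge\delta/2 .$$
With respect to $\hat u$ and its complement, the off-diagonal block of $X(p_k)-S_k$ has norm at most $\sigma$. The remaining diagonal block is at least $t-\sigma=2\sigma^2/\delta$. Hence $X(p_k)\succeq S_k$.

The coefficients of $y$ are $O(\kappa)$, so the box constraints hold when $C$ is large enough. Appending the same five scalar blocks gives a real symmetric family with exactly the data of $A$. Its smallest eigenvalue at $p_*$ is at most $\nu-\delta/2$, and $\delta/2\ge1/(8J^5)$. ∎

**Corollary 4.3.** *Unless P = NP, no valid bound $b$ computable in polynomial time satisfies*
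$$\lambda_{\rm SUB}(\mu)-b(\mu)\le K\big(\lambda_{\rm SUB}(\mu)-\lambda_{\rm OPT}(\mu)\big)$$
*for all data with $Q=3$ and $\ell=1$. This holds even if the finite factor $K$ may depend arbitrarily on the data.*

*Proof.* Such a bound would equal $\lambda_{\rm SUB}(\mu_*)$ in case (a). By validity, it would be at most $\lambda_{\rm SUB}(\mu_*)-1/(8J^5)$ in case (b). ∎

## 5 An example with many parameters

The tractable improvement (9) can already be large. The bound (4) measures the residual in the Euclidean norm, which heavily weights components belonging to large eigenvalues. In the following example these components barely affect the smallest eigenvalue, but removing them requires a large subspace.

**Theorem 5.1.** *Let $2\le s<Q$ and $0<\varepsilon\le s^{-2}$. Let $D$ be the standard simplex in $\mathbb R^Q$ and $\theta(\mu)=\mu$. There is a real symmetric family with $\|A(\mu)\|_2\le C\,36^s\varepsilon^{-2}$, where $C$ is an absolute constant, that has the following properties. On $D$, its smallest eigenvalue lies in $[0.99,1.25]$ and is at least $0.49$ below the next one. Moreover:*

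(a) *With $\ell=1$ and the $Q$ vertices as samples, $\lambda_{\rm SUB}-\lambda_{\rm KLB}\le\varepsilon$ on $D$.*

(b) *For any $J\ge1$ samples in $D$ and any $\ell\ge1$ with $3J\ell+Q<\binom Qs$, there is $\mu\in D$ such that, for all $r$,*
$$\max\{\lambda_{\rm LB}(\mu),\lambda_{\rm SLB}(\mu)\}\le\lambda_{\min}(A(\mu))-\frac1{40s^2}.$$
*This holds even if $\eta$ in (4) is the exact smallest Rayleigh quotient of $A(\mu)$ orthogonal to $U$.*

*Proof.* All constants in $O(\cdot)$ below are absolute.

*A small family.* In $\mathbb R^{Q+1}$, let
$$b_q=\tfrac12(\sqrt3\,e_0+e_q),\qquad B(\mu)=2I-\sum_q\mu_qb_qb_q^T .$$
The subtracted matrix is positive semidefinite, with trace $1$ and $(0,0)$ entry $3/4$. Thus $B(\mu)$ has one eigenvalue in $[1,5/4]$ and all others in $[7/4,2]$. By the Perron–Frobenius theorem, its lowest unit eigenvector $x(\mu)$ can be chosen as a nonnegative combination of the $b_q$. Since $b_q^Tb_{q'}\ge3/4$, we get $b_q^Tx(\mu)\ge3/4$. For all $\mu,\mu'\in D$, it follows that
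$$\lambda_{\min}(B(\mu'))+\tfrac12\sin^2\angle(x(\mu),x(\mu'))\le x(\mu)^TB(\mu')x(\mu)\le\tfrac{23}{16}. \tag{15}$$

For $G\subset\{1,\dots,Q\}$ with $|G|=s$, let $\mu_G$ be the barycentre of the corresponding face of $D$. The vector $x(\mu_G)$ is proportional to $\sum_{q\in G}b_q$. For $G\ne G'$, the cosine of the angle between $x(\mu_G)$ and $x(\mu_{G'})$ is at most $1-1/(3s^2+s)$. Hence
$$\sin\angle(x(\mu_G),x(\mu_{G'}))\ge\frac1{2s}. \tag{16}$$

*The large family.* Let $T(\mu)$ be the diagonal matrix with entries $2+\mu^T\sigma$, indexed by $\sigma\in\{\pm1\}^Q$, so that $I\preceq T(\mu)\preceq3I$. Let $g$ be the unit vector with all entries $2^{-Q/2}$. Set $\gamma=50\cdot6^s$, $\delta=c_0\varepsilon^2$ and $\kappa=\gamma^2/\delta$, where $c_0\le1/200$ is a sufficiently small absolute constant. Define
$$A(\mu)=\begin{bmatrix}B(\mu)&\gamma e_0g^T\\ \gamma ge_0^T&\kappa T(\mu)\end{bmatrix}\oplus2I_{\binom Qs}.$$
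This has the form (1) because $\sum_q\mu_q=1$, and it satisfies the norm bound.

For a unit vector $w=(x,z,\zeta)$, the coupling term has modulus at most $2\delta+\kappa\|z\|^2/2$. Since $\kappa\ge8$,
$$w^*A(\mu)w\ge2-2\delta-\sum_q\mu_q|b_q^Tx|^2+\frac\kappa4\|z\|^2. \tag{17}$$
Together with $\lambda_{\min}(A(\mu))\le\lambda_{\min}(B(\mu))$, this gives the claims on the two smallest eigenvalues. It also shows that the lowest unit eigenvector $v(\mu)$ of $A(\mu)$, suitably signed and with middle block $z$, satisfies
$$\|v(\mu)-(x(\mu),0,0)\|+\sqrt\kappa\,\|z\|=O(\sqrt\delta). \tag{18}$$
Any vector obeying (18) has Rayleigh quotient $x(\mu)^TB(\mu')x(\mu)+O(\sqrt\delta)$ for $A(\mu')$.

*Proof of (a).* Let $v_q$ be the lowest eigenvector at the $q$th vertex, where $x(\mu)=b_q$. For general $\mu$, write $x(\mu)=\sum_qt_qb_q$. Then $t_q\ge0$ and $\sum_qt_q\le2/\sqrt3$, so $\sum_qt_qv_q\in\mathcal V$ obeys (18). Thus $\lambda_{\rm SUB}(\mu)\le\lambda_{\min}(B(\mu))+O(\sqrt\delta)$.

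By (17), the two smallest eigenvalues at a vertex are at least $1-2\delta$ and $2-2\delta$. Hence $L_q\succeq(2-2\delta)I-v_qv_q^*$. Taking the weights $\mu_q$ in (9) gives
$$\lambda_{\rm KLB}(\mu)\ge2-2\delta-\lambda_{\max}\Big(\sum_q\mu_qv_qv_q^*\Big)\ge\lambda_{\min}(B(\mu))-O(\sqrt\delta).$$
This proves (a) for small $c_0$.

*Proof of (b).* We exclude two collections of sets $G$ and show that any remaining barycentre has the required property.

First exclude $G$ if $\sin\angle(x(\mu_G),x(\mu'))<1/(4s)$ for some sample or vertex $\mu'$. By (16) and the triangle inequality for the sine of the angle, this excludes at most $J+Q$ sets. For any other $G$, put
$$y_q=v(\mu_G)^*A_qv(\mu_G)-\frac1{40s^2}.$$
By (15) and (18), every sample or vertex $\mu'$ satisfies
$$\mu'^Ty-\lambda_{\min}(A(\mu'))\ge\frac1{32s^2}-\frac1{40s^2}-O(\sqrt\delta)\ge0$$
for small $c_0$. Also $y_q\le\lambda_{\max}(A_q)$. Thus $a_k^Ty\ge\lambda_{\min}(L_k)$ for all constraints, including the box. By (3),
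$$\lambda_{\rm LB}(\mu_G)\le\mu_G^Ty=\lambda_{\min}(A(\mu_G))-\frac1{40s^2}.$$

Second, exclude the collection $\mathcal G$ of sets for which a lowest unit Ritz vector $w=(x,z,\zeta)$ at $\mu_G$ has residual norm at most $2$. Since $\mathcal V$ contains a sampled lowest eigenvector, (15) and (18) give $\lambda_{\rm SUB}\le3/2$ on $D$. For $G\in\mathcal G$ we therefore have $\|A(\mu_G)w\|\le5/2$.

By (17), $\max_q|b_q^Tx|\ge0.7$, which implies $|x_0|\ge1/5$. The middle block row of $A(\mu_G)w$ now shows that $z_G=-\kappa z/(\gamma x_0)$ satisfies
$$\|z_G-T(\mu_G)^{-1}g\|\le\frac{25}{2\gamma}=\frac{6^{-s}}4 . \tag{19}$$

The vectors $\chi_G=2^{-Q/2}(\prod_{q\in G}\sigma_q)_\sigma$ are orthonormal. Using $1/a=\int_0^\infty e^{-at}dt$, we find that $\chi_{G'}^TT(\mu_G)^{-1}g$ vanishes for $G'\ne G$. For $G'=G$ it equals $(-1)^s\beta$, where
$$\beta=\int_0^\infty e^{-2t}\sinh^s(t/s)\,dt\ge\frac{s!}{s^s2^{s+1}}\ge\frac{6^{-s}}2 .$$
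By (19), the matrix $(-1)^s\beta^{-1}[\chi_{G'}^Tz_G]_{G',G\in\mathcal G}$ equals $I+\mathcal E$ with $\|\mathcal E\|_F^2\le|\mathcal G|/4$. Its kernel has dimension at most $\|\mathcal E\|_F^2$, so its rank is at least $3|\mathcal G|/4$. Its columns are images of vectors in $\mathcal V$ under one linear map. Hence $|\mathcal G|\le4J\ell/3$.

In total, at most $J+Q+4J\ell/3<\binom Qs$ sets are excluded. At a remaining barycentre, $\rho>2$ for every $r\ge1$. The last block of $A$ contains a unit vector orthogonal to $\mathcal V$, so $\eta\le2$. Consequently $\lambda_{\rm SLB}\le(\lambda_{\rm SUB}+\eta)/2-\rho<0$, which completes the proof. ∎

**Remark 5.2.** Since $\lambda_{\rm SUB}\le3/2$, the relative width of the enclosure in (b) is at least $1/(60s^2)$. At the tolerance $10^{-4}$ used in [12], the choice $s=12$ forces order $Q^{12}$ eigenvectors for certification on $D$, against $Q$ for (9). The norm is then very large, but independent of $Q$. The choice $s=\lfloor Q/2\rfloor$ gives an exponential separation at a tolerance of order $Q^{-2}$, with norm $2^{O(Q)}$.

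## 6 Conclusions

The information collected by the subspace method supports a better lower bound than the method extracts, and the gain can be exponential in the number of terms. Semidefinite programming gives the best bound that is invariant under replication. Under the half-space condition, this is the Krein bound (9), and it is the best of all valid bounds whenever its defining eigenvalue is simple. In general, the best possible bound is NP-hard to compute for three terms, in contrast to the SCM bound and to Lehmann's bounds for a single matrix.

We have not determined the complexity for $Q=2$. The analysis assumes exact arithmetic, and the numerical behaviour of (9) when the matrices $F_k$ are ill-conditioned remains to be studied.

## Appendix A. Proof of Lemma 4.2

Suppose that $z\in\mathcal Z$ has $\|z\|^2=M$ and $|z_j|^2>1-\xi$ for all $j$. Then $|z_j|^2\le1+M\xi$, so the numbers $\zeta_j=z_j/|z_j|$ satisfy $|\zeta_j-z_j|\le M\xi$.

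The $M$ lines $\mathbb R\zeta_j$ leave an angular gap of at least $\pi/M$. After multiplying $z$ by a phase, we may therefore assume that $|\operatorname{Re}\zeta_j|\ge\sin(\pi/(2M))\ge1/M$ for all $j$.

For a listed quadruple, the sum $\Sigma=\zeta_a+\zeta_b+\zeta_c+\zeta_d$ has modulus at most $4M\xi=1/(2M^3)$. Because its four terms have modulus one,
$$(\zeta_a+\zeta_b)(\zeta_a+\zeta_c)(\zeta_a+\zeta_d)=\zeta_a^2\,\Sigma+\zeta_a\zeta_b\zeta_c\zeta_d\,\overline\Sigma .$$
One factor on the left, say $\zeta_a+\zeta_b$, thus has modulus at most $1/M$. Then $|\zeta_c+\zeta_d|\le1/M+|\Sigma|<2/M$.

If two of the $\zeta_j$ have real parts of the same sign, their sum has modulus at least $2/M$. Both pairs therefore have real parts of opposite signs. Hence $(\operatorname{sign}\operatorname{Re}\zeta_j)_j$ belongs to $\mathcal Z$, and the instance is satisfiable. ∎
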